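\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,multirow}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\PoND}{\mathsf{PoND}}
\newcommand{\capf}{\mathrm{cap}}

\title{Wage Ratios in Multi-Agent Contracts\\ with Subadditive Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a principal who contracts with $n$ agents under the rule that no working agent earns more than $\beta$ times another. For submodular rewards, Ding, Li and Sun showed that a wage ratio $\beta=n^\delta$, with any fixed $\delta>0$, costs her only a constant factor. We prove that this guarantee fails for subadditive rewards, and we determine the worst-case loss as $n\to\infty$, with its leading constant, for every $\beta$. Costs are positive, and the principal selects a pure equilibrium.

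With binary actions, the loss is asymptotic to $C\sqrt n$, where $C\approx0.853$, for every $\beta=o(n)$. It is bounded exactly when $\beta=\Omega(n^{3/2})$, and it tends to $1$ exactly when $\beta=\omega(n^{3/2})$. With combinatorial actions, the loss is asymptotic to $\sqrt2\,C\sqrt n$ for \emph{every} finite $\beta$. Earlier work gave the order $\Theta(\sqrt n)$ for equal pay, without the constant.
\end{abstract}

\section{Introduction}

Contract theory asks how to pay for effort that cannot be observed \cite{H79}. In its team version \cite{H82,BFN06,DEFK23}, several agents contribute to one project, and the principal promises each of them a share of the reward. The share that makes an agent work is his cost divided by his marginal contribution. Optimal shares can therefore be very unequal.

Many organizations limit such inequality through a \emph{wage ratio}, a bound $\beta$ on the highest pay divided by the lowest. Ding, Li and Sun \cite{DLS26} measure the effect of this rule by the \emph{price of $\beta$-non-discrimination} $\PoND(\beta)$, the worst-case factor by which it lowers the principal's utility. For submodular rewards, they find that relaxing equal pay is effective. Equal pay can lose an almost logarithmic factor, while $\beta=n^\delta$ loses a constant factor for fixed $\delta>0$, and a factor $1+o(1)$ for $\delta>1$. They propose extending the analysis to subadditive rewards.

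Equal pay is now known to cost a factor $\Theta(\sqrt n)$ for this class \cite{FGPS26,EFMS26}, so there is much more to gain from a relaxation. In this paper, we determine how much a wage ratio recovers. In the worst case a sublinear ratio recovers nothing, even in the leading constant. When agents have several actions, the same is true of every finite ratio.

\subsection{Contribution}

Our results concern monotone subadditive rewards, positive costs, and pure equilibria selected by the principal. They are asymptotic in $n$ and uniform in $\beta$. Table~\ref{tab} lists them. Let $\rho\approx3.513$ be the root larger than $1$ of $\rho-1=2\ln\rho$, and put
\[
\kappa:=\frac{\rho}{\sqrt{\rho-1}}\approx2.216,\qquad C:=\frac{2\kappa}{3\sqrt3}\approx0.853 .
\]

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
\multirow{2}{*}{$\beta=n^\delta$} & Submodular, & Subadditive, & Subadditive,\\[-5pt]
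& binary \cite{DLS26,FGPS26} & binary & combinatorial\\
\hline
$\delta=0$ & $\Theta(\log n/\log\log n)$ & $C\sqrt n$ & \multirow{6}{*}{$\sqrt2\,C\sqrt n$}\\
$0<\delta<1$ & $O(1/\delta)$ & $C\sqrt n$ & \\
$\delta=1$ & at most $2+o(1)$ & $2^{-3/2}C\sqrt n$ & \\
$1<\delta<2$ & $1+o(1)$ & $1+\frac{4\kappa}{27}n^{3/2-\delta}$ & \\
$\delta=2$ & $1+o(1)$ & $1+M(1)\,n^{-1/2}$ & \\
$\delta>2$ & $1+o(1)$ & $1+n^{(1-\delta)/2}$ & \\
\hline
\end{tabular}
\caption{The price of $\beta$-non-discrimination for fixed $\delta$. The last two columns follow from Theorems~\ref{thm:small}, \ref{thm:large} and~\ref{thm:comb}. In them, each term involving $n$ is exact up to a factor $1+o(1)$. The function $M$ is defined in \eqref{eq:M}.}
\label{tab}
\end{table}

We begin with binary actions, as in \cite{DLS26}, and wage ratios that are at most linear.

\medskip
\noindent\textbf{Main Result 1:} With binary actions and $1\le\beta\le2n$,
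\[
\PoND(\beta)=(C+o(1))\,(1+\beta/n)^{-3/2}\sqrt n .
\]

For $\beta=1$, this identifies the constant in the bound of \cite{FGPS26,EFMS26}. For $\beta=n$, the price is about $0.302\sqrt n$, against a constant for submodular rewards. Very little complementarity is needed for this separation. An $\Omega(\sqrt n)$ loss can be produced by raising a single value of a submodular function by a factor $1+O(n^{-1/2})$ (Remark~\ref{rem}).

For larger ratios, we determine the asymptotics of $\PoND(\beta)-1$, including the range in which it tends to zero.

\medskip
\noindent\textbf{Main Result 2:} With binary actions and $\beta\ge2n$,
\begin{itemize}
\item for $\beta=o(n^2)$, $\PoND(\beta)=1+(\frac{4\kappa}{27}+o(1))\,n^{3/2}/\beta$;
\item for $\beta=\omega(n^2)$, $\PoND(\beta)=1+(1+o(1))\sqrt{n/\beta}$.
\end{itemize}
Theorem~\ref{thm:large} gives one formula that also covers $\beta=\Theta(n^2)$. Thus a constant price requires a wage ratio of order $n^{3/2}$, and that order suffices.

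With binary actions, a pay raise never upsets the equilibrium of a working team. With several actions, it can make an agent do more, which may remove his colleagues' reason to work.

\medskip
\noindent\textbf{Main Result 3:} With combinatorial actions and any finite $\beta\ge1$, the price is $(\sqrt2\,C+o(1))\sqrt n$, where $\sqrt2\,C\approx1.206$.
\medskip

Here $\beta$ may grow arbitrarily fast with $n$. A lower bound of $(C-o(1))\sqrt n$ holds for every $\beta$ even if one agent has two actions and all others have one.

\subsection{Related Work}

\paragraph{Algorithmic contract design.}
D\"utting, Roughgarden and Talgam-Cohen \cite{DRT19} compare simple and optimal contracts. Their lower bounds include equal-revenue instances, in which many simple contracts give the same utility. The curve $\varphi$ below is a team version of that idea. Combinatorial actions were introduced in \cite{DEFK21} for one agent and in \cite{DEFK25} for teams. We use the observation of \cite{DDPP24,DEFK25} that a maximizer of a suitable potential is an equilibrium.

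\paragraph{Multi-agent contracts.}
Following \cite{BFN06}, D\"utting, Ezra, Feldman and Kesselheim \cite{DEFK23} gave constant approximations for submodular and XOS rewards and an $\Omega(\sqrt n)$ barrier for subadditive rewards. We borrow two of their ideas. One is to weight agents by the square roots of their costs (see also \cite{FSS26}). The other is to make a particular team cheap to incentivize through a small jump in a subadditive function.

\paragraph{Fairness in contracts.}
The price of non-discrimination was studied in \cite{FMX24} for agents with separate tasks, and \cite{CCL25} compares equal pay with other notions of fairness in teams. Our model comes from \cite{DLS26}, as does the device of pairing one highly paid agent with many cheap ones.

Feldman, Gal-Tzur, Ponitka and Schlesinger \cite{FGPS26} proved that equal pay costs $\Theta(\log n/\log\log n)$ for XOS rewards and $\Omega(\sqrt n)$ for subadditive rewards. They extend their results to wage ratio $\beta$ at the loss of a factor $\beta$, which leaves no nontrivial lower bound once $\beta\ge\sqrt n$. Ezra, Feldman, Molina and Schlesinger \cite{EFMS26} proved the matching $O(\sqrt n)$ bound for equal pay, with a polynomial-time algorithm using value and demand queries. We follow them in splitting the optimal team into blocks, and in the treatment of a highly paid agent in Section~\ref{sec:comb}. Our proofs do not invoke any of these results.

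\section{Preliminaries}\label{sec:pre}

\paragraph{The team setting.}
Each agent $i\in N=\{1,\dots,n\}$ either works, at cost $c_i>0$, or shirks. If the set $S$ works, the expected reward is $f(S)$. We assume that $f(\emptyset)=0$, that $f$ is monotone, and that it is \emph{subadditive}: $f(S\cup T)\le f(S)+f(T)$. By monotonicity, it is enough to check this for disjoint nonempty sets. We write $S-i$ and $S+i$ for deleting and adding an element, $f(i\mid S)=f(S+i)-f(S)$, and $w(S)=\sum_{i\in S}w_i$ for a vector $w$.

A contract $\alpha\in[0,1]^n$ gives agent $i$ the share $\alpha_i$ of the reward. It \emph{induces} $S$ if $S$ is a pure Nash equilibrium, and the principal's utility is then $(1-\sum_i\alpha_i)f(S)$. Unpaid agents shirk. Hence a contract that pays only members of $S$ induces $S$ exactly when $\alpha_i f(i\mid S-i)\ge c_i$ for all $i\in S$.

\paragraph{Wage ratios and their price.}
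A contract, together with a set that it induces, is \emph{$\beta$-non-discriminatory} ($\beta$-ND) if $\alpha_i\le\beta\alpha_j$ for all working agents $i,j$. Let $\OPT$ be the principal's best utility, and let $\OPT_{ND}(\beta)$ be her best utility under this restriction.

\begin{definition}
$\PoND(\beta)$ is the supremum of $\OPT/\OPT_{ND}(\beta)$ over all instances with $n$ agents, subadditive rewards and $\OPT>0$.
\end{definition}

Multiplying $f$ and all costs by one positive number preserves equilibria and utility ratios. We therefore allow $f$ to exceed $1$. For upper bounds, it suffices to bound $\OPT$ under the assumption $\OPT_{ND}(\beta)\le1$. Throughout, $m:=n-1$ is sufficiently large, and asymptotic notation is uniform in $\beta$ and in the instance.

\paragraph{An equal-revenue curve.}
Let $G(x)=x-1-\ln x$ for $x\ge1$ and $G(x)=0$ for $0\le x\le1$. This function is convex and nondecreasing. For $t\ge0$, define $\varphi(t)\ge1$ and $\psi(t)$ by
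\[
G(\varphi(t))=\frac{t^2}2,\qquad \psi(t):=\min_{k\in\{1,2,\dots\}}k\,\varphi(t/k).
\]
In particular, $G(x)\le t^2/2$ implies $x\le\varphi(t)$. For $t_0:=\sqrt{\rho-1}$ we have $\varphi(t_0)=\rho=\kappa t_0$. Differentiating the definition gives
\begin{equation}\label{eq:even}
\Big(1-\frac{t}{\varphi'(t)}\Big)\varphi(t)=1\qquad(t>0).
\end{equation}
So a team with reward at most $\varphi(t)$ and total payment at least $t/\varphi'(t)$ yields utility at most $1$. The following facts are proved in Appendix~\ref{app:pre}.

\begin{lemma}\label{lem:curve}
The functions $\varphi$ and $\psi$ are continuous and nondecreasing, equal $1$ at $0$, and satisfy the following.
\begin{enumerate}
\item[(a)] $\varphi$ is convex, $\varphi(t)\ge1+t$, and $\varphi'\le\varphi$. Hence $\varphi(t+x)\le e^x\varphi(t)$ for $x\ge0$.
\item[(b)] $\varphi(rt)\le r^2\varphi(t)$ and $\psi(rt)\le r^2\psi(t)$ for $r\ge1$.
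\item[(c)] $\psi$ is subadditive, $\psi\le\varphi$, and $\kappa t\le\psi(t)\le\kappa t+\rho$.
\item[(d)] $\psi(t)-\psi(t-w)\le w\varphi'(t)$ for $0<w\le t$.
\end{enumerate}
\end{lemma}

\section{Square-Root PoND(\texorpdfstring{$\beta$}{beta})}\label{sec:small}

This section treats wage ratios up to $2n$.

\begin{theorem}\label{thm:small}
For subadditive rewards and binary actions, uniformly over $1\le\beta\le2n$,
\[
\PoND(\beta)=(C+o(1))\,(1+\beta/n)^{-3/2}\sqrt n .
\]
\end{theorem}

The lemmas below hold for all $\beta\ge1$, and we reuse them in Section~\ref{sec:large}. Put $\lambda:=\beta/m$ and $a_\lambda:=\min\{\frac23,\frac\lambda{1+\lambda}\}$, and define
\[
\Phi(\lambda):=\frac2{3\sqrt3}\cdot\frac{a_\lambda\sqrt{1-a_\lambda}}{\lambda}
=\begin{cases}\frac2{3\sqrt3}(1+\lambda)^{-3/2}&\text{if }\lambda\le2,\\[2pt] \frac4{27\lambda}&\text{if }\lambda\ge2.\end{cases}
\]
Our target quantity is $A:=\kappa\Phi(\lambda)\sqrt m$. Note that $\Phi(\lambda)=\Theta(\min\{1,1/\lambda\})$.

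The upper bounds in \cite{DLS26} use the fact that removing colleagues never makes an agent more expensive. Without submodularity this is false, so we cannot prescribe the subteam to hire. We select it by maximizing a potential.

\begin{lemma}\label{lem:pot}
Suppose $\OPT_{ND}(\beta)\le1$. Let $T\ne\emptyset$ be a set of agents with weights $w_i\ge\sqrt{c_i}$ that are within a factor $\beta$ of each other. Then
\[
f(T)\le\varphi\big(w(T)+\max_{i\in T}w_i\big).
\]
\end{lemma}

\begin{proof}
Let $Q(S)=\frac12\big(w(S)^2+\sum_{i\in S}w_i^2\big)$. Then $Q(S)-Q(S-i)=w_iw(S)$ for $i\in S$. Since $2Q(T)\le(w(T)+\max_iw_i)^2$, it suffices to prove $G(f(T))\le Q(T)$.

If this fails, choose $\theta>1$ with $G(f(T))>\theta Q(T)$. Let $S\subseteq T$ maximize $G(f(S))-\theta Q(S)$. The maximum is positive, so $x:=f(S)>1$. For $i\in S$, convexity of $G$ and the choice of $S$ give
\[
(1-1/x)\,f(i\mid S-i)\ge G(f(S))-G(f(S-i))\ge\theta w_iw(S).
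\]
Pay each $i\in S$ the share $\alpha_i=(1-1/x)\,w_i/(\theta w(S))$. Then $\alpha_if(i\mid S-i)\ge w_i^2\ge c_i$, so this contract induces $S$. It is $\beta$-ND and has utility $x-(x-1)/\theta>1$, a contradiction.
\end{proof}

The ratio $\varphi(t)/t$ is smallest at $t_0$, where it equals $\kappa$. We therefore cut a large team into blocks of weight about $t_0$. The next lemma, proved in Appendix~\ref{app:small}, does this in a form that also serves Section~\ref{sec:comb}.

\begin{lemma}\label{lem:blocks}
Fix constants $r,K>0$. Let $v$ be a subadditive set function, with $v(\emptyset)=0$, on a set $L$ of at most $m$ agents. Let $\alpha_i\ge0$ satisfy $\sum_{i\in L}\alpha_i\le1$. Suppose that
\[
v(T)\le\varphi\big(r(1+Kx)(|T|+1)x\big)
\]
whenever $x\in(0,1]$, $T\subseteq L$, and $\sqrt{\alpha_i}\le x$ for all $i\in T$. Then
\[
v(L)\le(r\kappa+o(1))\sum_{i\in L}\sqrt{\alpha_i}+O(\log^2m).
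\]
\end{lemma}

Now fix an instance with $\OPT_{ND}(\beta)\le1$ and $\OPT=1+\gamma$, where $\gamma>0$. Let an optimal contract $\alpha$ induce $S^*$ and pay nobody else. Let $h$ be a highest-paid agent, and write
\begin{gather*}
a=\alpha_h,\qquad d=1-a,\qquad s=\sum_{i\ne h}\alpha_i,\qquad \varepsilon=d-s>0,\\
L=S^*-h,\qquad V=f(L),\qquad W=\sum_{i\ne h}\sqrt{\alpha_i}\le\sqrt{ms}.
\end{gather*}
Thus $\OPT=\varepsilon f(S^*)$. For $i\in S^*$, subadditivity gives $c_i\le\alpha_if(\{i\})$. Paying $\alpha_i$ to $i$ alone is therefore a $\beta$-ND contract inducing $\{i\}$, so $f(\{i\})\le1/(1-\alpha_i)$. Consequently,
\begin{equation}\label{eq:single}
c_i\le\frac{\alpha_i}{1-\alpha_i}\quad(i\in S^*),\qquad f(S^*)\le\frac1d+V .
\end{equation}
Each $i\in L$ has $\alpha_i\le\frac12$. If $\sqrt{\alpha_i}\le x\le1$, then $c_i\le\alpha_i(1+2\alpha_i)\le x^2(1+x)^2$. Lemma~\ref{lem:pot}, with all weights equal to $x(1+x)$, verifies the hypothesis of Lemma~\ref{lem:blocks} for $r=K=1$. Hence
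\begin{equation}\label{eq:V}
V\le(\kappa+o(1))W+O(\log^2m).
\end{equation}

Next, let $D(\ell):=\sum_{i\ne h}\max\{\ell-\alpha_i,0\}$, where the sum includes unpaid agents. Raising all payments in $S^*$ to at least $a/\beta$ gives a $\beta$-ND contract that still induces $S^*$. This costs an additional share of at most $D(a/\beta)$, so
\begin{equation}\label{eq:raise}
\gamma\le D(a/\beta)\,f(S^*).
\end{equation}
Over $i\ne h$, the numbers $\min\{\alpha_i,\ell\}$ sum to $m\ell-D(\ell)$, and the numbers $\max\{\alpha_i,\ell\}$ sum to $s+D(\ell)$. For each $i$, their product is $\alpha_i\ell$. Using the Cauchy--Schwarz inequality, we obtain for every $\ell>0$
\begin{equation}\label{eq:CS}
m\ell\le s+D(\ell),\qquad W^2\le\Big(m-\frac{D(\ell)}\ell\Big)\big(s+D(\ell)\big).
\end{equation}
This is the central tradeoff. A wage floor is expensive only if agents earn well below it, but such agents contribute little to $W$, which limits the reward.

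\begin{lemma}\label{lem:ubA}
If $d\ge m^{-2/5}$, then $\gamma\le(1+o(1))A$. If $d<m^{-2/5}$, then
\begin{equation}\label{eq:heavy}
\gamma+\frac sd\le dV=O(m^{-1/10}).
\end{equation}
\end{lemma}

\begin{proof}
Suppose $d\ge m^{-2/5}$. By \eqref{eq:single} and \eqref{eq:V}, $f(S^*)\le\kappa W+o(\sqrt m)$. Let $z=\min\{\varepsilon,D(a/\beta)\}$. By \eqref{eq:raise} and $\gamma<\varepsilon f(S^*)$, we have $\gamma\le zf(S^*)$. Moreover, $0<z\le\min\{1,1/\lambda\}$. Therefore
\[
\gamma\le\kappa zW+o(A).
\]
By continuity, some $\ell\in(0,a/\beta]$ has $D(\ell)=z$. Put $a'=\beta\ell\le a$. By \eqref{eq:CS},
\[
a'/\lambda=m\ell\le s+z\le1-a\le1-a',
\]
so $a'\le\lambda/(1+\lambda)$. On $[0,1]$, the function $x\sqrt{1-x}$ increases until $x=\frac23$, where it attains its maximum $\frac2{3\sqrt3}$. We use this first for $x=z/(m\ell)$ and then for $x=a'$. With \eqref{eq:CS}, it gives
\[
\frac{zW}{\sqrt m}\le z\sqrt{1-\frac z{m\ell}}\,\sqrt{1-a'}
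\le\frac2{3\sqrt3}\cdot\frac{a'\sqrt{1-a'}}\lambda\le\Phi(\lambda).
\]
This proves the first claim.

Suppose $d<m^{-2/5}$. Since $s\le d$, \eqref{eq:V} gives $V=O(m^{3/10})$. By \eqref{eq:single},
$\gamma\le\varepsilon(1/d+V)-1=\varepsilon V-s/d\le dV-s/d$.
\end{proof}

For the lower bound, we let the reward follow $\psi$, flatten it near the top, and place a jump at the full team.

\begin{lemma}\label{lem:cap}
Take a finite ground set with weights $w_e\ge0$, a number $F\ge2$, and a monotone set function $\capf$ with values in $[F-1,F]$. Define $f(\emptyset)=0$ and
\[
f(S)=\min\{\psi(w(S)),\capf(S)\}\qquad(S\ne\emptyset).
\]
Then $f$ is monotone and subadditive. If $e\in S$, $|S|\ge2$ and $\capf(S-e)=\capf(S)$, then $f(e\mid S-e)$ is zero when $w_e=0$, and is at most $w_e\varphi'(w(S))$ otherwise.
\end{lemma}

\begin{proof}
Monotonicity is clear, and every nonempty set has value at least $1$. Let $S,T$ be disjoint and nonempty. If either has value equal to its cap, then $f(S)+f(T)\ge F\ge f(S\cup T)$. Otherwise we apply the subadditivity of $\psi$. The last claim follows from Lemma~\ref{lem:curve}(d), since truncating two numbers at the same level does not increase their difference.
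\end{proof}

\begin{lemma}\label{lem:lbA}
For every $\beta\ge1$, $\PoND(\beta)\ge1+(1-o(1))A$.
\end{lemma}

\begin{proof}
We first choose target shares $x_i$ that make the tradeoff in \eqref{eq:CS} tight. Set
\[
a=a_\lambda,\qquad\ell=\frac a\beta,\qquad q=\frac{m\ell}{3(1-a)},\qquad p=\frac2{3(1-q)} .
\]
Since $m\ell=a/\lambda\le1-a$, we have $q\le\frac13$ and $p\le1$. Also $pq+1-p=\frac13$.

There is a manager $h$, with $x_h=a$, and there are $m$ workers. Of these, $\lceil pm\rceil$ are juniors, with $x_i=q\ell$. The others are seniors, with $x_i=\ell/q=3(1-a)/m$. If $pm$ is an integer, then
\begin{align*}
\sum_{i\ne h}\max\{x_i,\ell\}&=\frac{m\ell}q(pq+1-p)=1-a,\\
\sum_{i\ne h}\sqrt{x_i}&=m\sqrt{\ell/q}\,(pq+1-p)=\sqrt{m(1-a)/3}.
\end{align*}
Rounding $pm$ up lowers these sums by at most $3/m$ and $\sqrt{3/m}$, respectively. As $1-a\ge\frac13$, in every case
\begin{align*}
P&:=a+\sum_{i\ne h}\max\{x_i,\ell\}=1-O(1/m),\\
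W&:=\sum_{i\ne h}\sqrt{x_i}=(1-o(1))\sqrt{m(1-a)/3}=\Theta(\sqrt m),\\
D&:=P-\sum_{i\in N}x_i=\lceil pm\rceil(1-q)\ell\ge\frac{2a}{3\lambda}.
\end{align*}

Define
\[
F=(1-m^{-1/4})\kappa W,\qquad u=\varphi(2/\sqrt m),\qquad\theta=\frac{1-u/F}P .
\]
Then $1\le u=1+o(1)$ and $\theta=1+O(m^{-1/2})$. Give every agent the cost $c_i=\theta x_i$. Give each worker the weight $w_i=\sqrt{c_i}\le2/\sqrt m$, and let $w_h=0$. Take $f$ from Lemma~\ref{lem:cap}, with $\capf(N)=F$ and $\capf(S)=F-1$ for $S\ne N$.

For every $i$, we have $\psi(w(N-i))\ge\kappa(\sqrt\theta\,W-w_i)\ge\kappa W-O(1)\ge F$. So $f(N)=F$, and every agent has marginal contribution $1$ to $N$. Paying $c_i$ to each agent gives
\[
\OPT\ge\big(1-\theta(P-D)\big)F=u+\theta DF.
\]

We claim that a $\beta$-ND contract inducing any set $S$ has utility at most $u$.
\begin{itemize}
\item Let $S=N$. The manager receives at least $\theta a$, so worker $i$ receives at least $\theta\max\{x_i,\ell\}$. The utility is at most $(1-\theta P)F=u$.
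\item Let $|S|\le1$. Then $f(S)\le u$.
\item Let $|S|\ge2$ and $S\ne N$. The manager would have marginal contribution zero, so $h\notin S$. Put $t=w(S)$. By Lemma~\ref{lem:cap}, each $i\in S$ receives at least $c_i/(w_i\varphi'(t))=w_i/\varphi'(t)$. The total is at least $t/\varphi'(t)$, so the utility is at most $1$ by \eqref{eq:even}.
\end{itemize}
It follows that
\[
\PoND(\beta)-1\ge\frac{\theta DF}u\ge(1-o(1))\,\frac{2a}{3\lambda}\,\kappa\sqrt{\frac{m(1-a)}3}=(1-o(1))A.\qedhere
\]
\end{proof}

For $\beta\le2n$, we have $A=(C+o(1))(1+\beta/n)^{-3/2}\sqrt n$, which tends to infinity. Both cases of Lemma~\ref{lem:ubA} then give $\gamma\le(1+o(1))A$. Together with Lemma~\ref{lem:lbA}, this proves Theorem~\ref{thm:small}.

\begin{remark}\label{rem}
The proofs of Lemmas~\ref{lem:cap} and~\ref{lem:lbA} remain valid with $1+t$ in place of $\psi(t)$ and $1$ in place of $\kappa$, because $\varphi(t)\ge1+t$ and, by convexity, $\varphi'\ge1$. The lower bound becomes $1+(1-o(1))A/\kappa$. On nonempty sets $S\ne N$, the reward is then $\min\{1+w(S),F-1\}$. It is thus a submodular function whose value at $N$ has been raised from $F-1$ to $F=\Theta(\sqrt n)$.
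\end{remark}

\section{PoND(\texorpdfstring{$\beta$}{beta}) for Large Wage Ratios}\label{sec:large}

When $\beta$ is large, the second case of Lemma~\ref{lem:ubA} is no longer negligible. In that case one agent receives almost the whole reward. Its effect is described by
\begin{equation}\label{eq:M}
M(\tau):=\max_{0\le y\le1}(1-y^2)\sqrt{\psi(y\tau)} .
\end{equation}

\begin{theorem}\label{thm:large}
For subadditive rewards and binary actions, uniformly over $\beta\ge2n$,
\[
\PoND(\beta)=1+(1+o(1))\sqrt{\frac n\beta}\,\max\Big\{\frac{4\kappa}{27}\cdot\frac n{\sqrt\beta},\ M\Big(\frac n{\sqrt\beta}\Big)\Big\}.
\]
\end{theorem}

By Lemma~\ref{lem:curve}, $1\le M(\tau)\le\sqrt{\psi(\tau)}\le\sqrt{\kappa\tau+\rho}$, and $M(\tau)\to1$ as $\tau\to0$. So the theorem implies Main Result~2. For the proof, put
\[
\mu:=m/\beta,\qquad\tau:=m/\sqrt\beta,\qquad B:=\sqrt\mu\,M(\tau).
\]
For $\beta\ge2n$ we have $A=\frac{4\kappa}{27}\sqrt\mu\,\tau$. We start with the upper bound, in the notation fixed before Lemma~\ref{lem:ubA}.

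\begin{lemma}\label{lem:ubB}
If $\beta\ge m$ and $d<m^{-2/5}$, then $\gamma\le(1+o(1))B$.
\end{lemma}

\begin{proof}
The additive error in \eqref{eq:V} is now too large, so we first prove
\begin{equation}\label{eq:fine}
V\le(1+o(1))\,\psi(W).
\end{equation}
The set $L$ is nonempty by \eqref{eq:heavy}. Let $\bar w=\max_{i\in L}\sqrt{c_i}$, and give $i\in L$ the weight $w_i=\max\{\sqrt{c_i},\bar w/\beta\}$. By \eqref{eq:single} and $\beta\ge m$,
\[
\bar w\le\sqrt{s/(1-s)}=o(1),\qquad w(L)\le W/\sqrt{1-s}+\bar w.
\]
Choose $k$ with $\psi(W)=k\varphi(W/k)$. Split $L$ into $k$ parts, possibly empty, by assigning each agent in turn to a lightest part. Each part has weight at most $w(L)/k+\bar w$. Subadditivity, Lemma~\ref{lem:pot} and Lemma~\ref{lem:curve}(a,b) give
\[
V\le k\,\varphi\Big(\frac W{k\sqrt{1-s}}+3\bar w\Big)\le\frac{e^{3\bar w}}{1-s}\,\psi(W),
\]
which proves \eqref{eq:fine}.

Let $D=D(1/\beta)\ge D(a/\beta)$, and let $x=\gamma d/(1+dV)$. By \eqref{eq:single} and \eqref{eq:raise}, $0<x\le D$. By \eqref{eq:heavy}, $x+s\le d^2V$ and $dV=o(1)$. Since $x/\sqrt{x+s}$ increases with $x$,
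\[
\gamma=(1+dV)\frac xd\le(1+dV)\,x\sqrt{\frac V{x+s}}\le(1+o(1))\,D\sqrt{\frac{\psi(W)}{D+s}} .
\]
As $D\le\mu\le D+s$, we may write $D=\mu(1-y^2)$ and $D+s=\mu R$, with $y\in[0,1]$ and $R\ge1$. Then \eqref{eq:CS}, with $\ell=1/\beta$, says that $W\le\sqrt R\,y\tau$. Lemma~\ref{lem:curve}(b) gives $\psi(W)\le R\,\psi(y\tau)$. Hence
\[
\gamma\le(1+o(1))\sqrt\mu\,(1-y^2)\sqrt{\psi(y\tau)}\le(1+o(1))B.\qedhere
\]
\end{proof}

A matching instance needs a different reward function. Its manager is very valuable. When he works, the reward is the value of the full team minus the stand-alone value of the absent workers. The first worker to leave then causes a large loss, and each later one causes a small loss. The details are in Appendix~\ref{app:large}.

\begin{lemma}\label{lem:lbB}
If $\tau\le25$, then $\PoND(\beta)\ge1+(1-o(1))B$.
\end{lemma}

For $\tau\ge25$ we have $\sqrt{\kappa\tau+\rho}\le\frac{4\kappa}{27}\tau$, and so $B\le A$. Lemmas~\ref{lem:ubA}, \ref{lem:lbA}, \ref{lem:ubB} and~\ref{lem:lbB} therefore give
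\[
\PoND(\beta)=1+(1+o(1))\max\{A,B\}\qquad(\beta\ge2n).
\]
By Lemma~\ref{lem:curve}(b), replacing $m$ by $n$ changes the maximum by a factor $1+o(1)$. This proves Theorem~\ref{thm:large}.

\section{Tight Results for Combinatorial Actions}\label{sec:comb}

We now turn to the model of \cite{DEFK25}. The agents own disjoint finite sets of actions, and each chooses a subset of his own. Every action has a positive cost, and $c(X)$ denotes the total cost of a set $X$ of actions. The reward $f$ is a monotone subadditive function of the set of all chosen actions, with $f(\emptyset)=0$. In a profile $X$, agent $i$ takes the actions $X_i$ and has utility $\alpha_if(X)-c(X_i)$. He counts as working if $X_i\ne\emptyset$. The other definitions are unchanged, and we write $\PoND^{\mathrm c}(\beta)$ for the resulting price.

\begin{theorem}\label{thm:comb}
For subadditive rewards and combinatorial actions, uniformly over $1\le\beta<\infty$,
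\[
\PoND^{\mathrm c}(\beta)=(\sqrt2\,C+o(1))\sqrt n .
\]
A lower bound of $(C-o(1))\sqrt n$ holds already when one agent has two actions and each other agent has one.
\end{theorem}

Since the price is nonincreasing in $\beta$, it suffices to prove the upper bound for $\beta=1$.

\begin{lemma}\label{lem:ubC}
$\PoND^{\mathrm c}(1)\le(\sqrt2\,C+o(1))\sqrt n$.
\end{lemma}

The proof, in Appendix~\ref{app:comb}, applies Lemma~\ref{lem:blocks} with $r=\sqrt2$.

The lower bound combines two effects. First, the workers have nearly quadratic effort costs. Below the jump they must be paid according to their marginal cost, whereas at the jump their total cost suffices. This accounts for the factor $\sqrt2$. Second, one agent has an extra action that erases the jump, and the wage floor makes him take it.

\begin{lemma}\label{lem:lbC}
For every finite $\beta\ge1$ and every integer $J\ge1$, there is an instance in which one agent has two actions, each other agent has $J$ actions, and, uniformly in $\beta$ and $J$,
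\[
\frac{\OPT}{\OPT_{ND}(\beta)}\ge(C-o(1))\sqrt{\frac{2J}{J+1}}\,\sqrt n .
\]
\end{lemma}

\begin{proof}
There are $m$ workers. The $j$-th action of each worker has weight $w$ and cost $jw^2$, for $j=1,\dots,J$. We choose $w$ so that his total cost $\bar c:=J(J+1)w^2/2$ equals $1/(3m)$. Put
\[
\eta=\frac1m,\qquad\sigma=\frac{\bar c\,\eta}{2\beta},\qquad
F=\kappa wJ(m-1)=(1-o(1))\,\kappa\sqrt{\frac{2J}{J+1}\cdot\frac m3}.
\]
The remaining agent $z$ has actions $e_1,e_2$, with weight zero and costs $\sigma/2$ and $\sigma$. Let $X^*$ consist of all actions except $e_2$. Take $f$ from Lemma~\ref{lem:cap}, with the monotone cap
\[
\capf(X)=\begin{cases}F&\text{if }e_2\in X,\\F-\eta&\text{if }X=X^*,\\F-1&\text{otherwise.}\end{cases}
\]
Whenever at least $m-1$ workers take all their actions, $\psi$ of the total weight is at least $F$, so $f$ equals the cap.

Pay $\bar c/(1-\eta)$ to each worker and $\sigma$ to $z$. A worker who deviates from $X^*$ lowers the reward by $1-\eta$. He loses $\bar c$ in pay and saves at most $\bar c$. Relative to doing nothing, $z$ gains $\sigma(\frac12-\eta)\ge0$ from $\{e_1\}$, zero from $\{e_2\}$, and $-\sigma/2$ from both actions. Thus $X^*$ is an equilibrium, and $\OPT\ge(\frac23-o(1))F$.

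Any contract inducing $X^*$ pays each worker more than $\bar c$. It pays $z$ at most $\sigma/\eta=\bar c/(2\beta)$, since otherwise he would add $e_2$. So no $\beta$-ND contract induces $X^*$.

Consider any other equilibrium $X$, and let $t$ be its total weight. If $|X|\le1$ or $t=0$, then $f(X)\le\varphi(w)=1+o(1)$. Otherwise, a worker who takes $j\ge1$ actions takes one of cost at least $jw^2$. Dropping it leaves the cap unchanged, so it lowers the reward by at most $w\varphi'(t)$. This worker is therefore paid at least $jw/\varphi'(t)$. The total payment is at least $t/\varphi'(t)$, and the utility is at most $1$ by \eqref{eq:even}. Hence $\OPT_{ND}(\beta)\le1+o(1)$, and the claimed ratio follows.
\end{proof}

Theorem~\ref{thm:comb} follows from Lemma~\ref{lem:ubC} and from Lemma~\ref{lem:lbC} with $J=m$ and $J=1$.

\section{Conclusion}

We have determined the asymptotic price of non-discrimination for subadditive rewards at every wage ratio. With binary actions, the ratio needed for a constant price has order $n^{3/2}$, whereas any positive power of $n$ suffices for submodular rewards. With combinatorial actions, no finite ratio improves on equal pay in the leading term of the worst case.

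Our results concern large teams and pure equilibria. Exact values for a fixed number of agents, and the constants under mixed equilibria, are natural next questions. We have not addressed the question in \cite{DLS26} of the exact submodular constant at $\beta=n$.

\appendix
\section*{Appendix}

\section{Missing Proofs from Section~\ref{sec:pre}}\label{app:pre}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
The function $\varphi$ is the inverse of $\sqrt{2G}$ on $[1,\infty)$. So it is continuous and increasing, with $\varphi(0)=1$. Since $k\varphi(t/k)\ge k$, only finitely many $k$ matter in the definition of $\psi$ on any bounded interval. Thus $\psi$ is continuous and nondecreasing, with $\psi(0)=1$.

(a) For $x>1$ we have $G''(x)=x^{-2}\le1$, so $2G(x)\le(x-1)^2$. This gives $\varphi(t)\ge1+t$, and also
\[
\big(\sqrt{2G}\big)''(x)=\frac{2G(x)-(x-1)^2}{x^2\,(2G(x))^{3/2}}\le0 .
\]
Hence $\varphi$ is convex. By \eqref{eq:even}, $\varphi'(t)/\varphi(t)=t/(\varphi(t)-1)\le1$.

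(b) We have $t\varphi'(t)/\varphi(t)=2G(\varphi(t))/(\varphi(t)-1)\le2$, so $\varphi(t)/t^2$ is nonincreasing. This proves the claim for $\varphi$. Applying it to each term of the minimum proves it for $\psi$.

(c) Convexity gives
\[
(k+k')\,\varphi\Big(\frac{t+t'}{k+k'}\Big)\le k\varphi(t/k)+k'\varphi(t'/k'),
\]
so $\psi$ is subadditive. Taking $k=1$ gives $\psi\le\varphi$. By \eqref{eq:even}, $\varphi'(t_0)=t_0\rho/(\rho-1)=\kappa$, so the tangent to $\varphi$ at $t_0$ is the line $\kappa t$. Therefore $\varphi(t)\ge\kappa t$, and hence $\psi(t)\ge\kappa t$. Taking $k=\max\{1,\lceil t/t_0\rceil\}$ gives $\psi(t)\le k\rho\le\kappa t+\rho$.

(d) Let $k$ attain the minimum at $t-w$. By convexity,
\[
\psi(t)-\psi(t-w)\le k\big(\varphi(t/k)-\varphi((t-w)/k)\big)\le w\varphi'(t/k)\le w\varphi'(t).\qedhere
\]
\end{proof}

\section{Missing Proofs from Section~\ref{sec:small}}\label{app:small}

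\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Let $\eta=1/\ln m$. At most $\eta^{-2}$ agents have $\sqrt{\alpha_i}>\eta$. By the hypothesis with $x=1$, each of them has $v(\{i\})=O(1)$. Their singleton values thus sum to $O(\log^2m)$.

For each remaining agent, let $x_i$ be the smallest number of the form $\eta(1+\eta)^{-j}$, with $j\ge0$ an integer, that is at least $\max\{\sqrt{\alpha_i},1/m\}$. These numbers take $O(\log^2m)$ distinct values, and
\[
\sum_ix_i\le(1+\eta)\Big(1+\sum_{i\in L}\sqrt{\alpha_i}\Big).
\]
Split the agents with a common value $x$ into full blocks of size
\[
k_x=\Big\lfloor\frac{t_0}{r(1+K\eta)x}\Big\rfloor-1
\]
and at most one smaller block. Here $k_x\ge1$ for large $m$. By the hypothesis, every block has value at most $\varphi(t_0)=\rho$. The smaller blocks therefore contribute $O(\log^2m)$ in total.

In a full block, the numbers $x_i$ sum to
\[
k_xx\ge\frac{t_0}{r(1+K\eta)}-2\eta=(1-O(\eta))\frac{t_0}r .
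\]
So there are at most $(1+O(\eta))\,\frac r{t_0}\sum_ix_i$ full blocks. The lemma follows from subadditivity and $\rho/t_0=\kappa$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:large}}\label{app:large}

\begin{proof}[Proof of Lemma~\ref{lem:lbB}]
Here $\mu=\tau^2/m=o(1)$. By continuity, some $y\in(0,1)$ satisfies $(1-y^2)\sqrt{\psi(y\tau)}\ge(1-1/m)M(\tau)$. Put
\[
w=y/\sqrt\beta,\qquad u=\psi(w),\qquad V=\psi(mw)=\psi(y\tau).
\]
Then $1\le u=1+o(1)$ and $1\le V=O(1)$. Let $d\in(0,1)$ solve $d^2V=(1-d)\mu u$, and put $H=u/d$. We have
\begin{equation}\label{eq:d}
d=(1+o(1))\sqrt{\mu/V}\to0,\qquad H\to\infty,\qquad dV=(1-d)\mu H.
\end{equation}

The instance has a manager $h$ of cost $(1-d)H$ and a set $L$ of $m$ workers of cost $w^2$. Let $b(\emptyset)=0$, and let $b(S)=\psi(w|S|)$ for nonempty $S\subseteq L$. For $S\subseteq L$, define
\[
f(S)=b(S),\qquad f(S+h)=H+V-b(L\setminus S).
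\]
The function $b$ is monotone and subadditive, with $b(L)=V$. Adding a worker never lowers $f$, and $f(S+h)\ge H\ge V\ge f(S)$, so $f$ is monotone. For disjoint $S,T\subseteq L$,
\[
f((S\cup T)+h)-f(S+h)=b(L\setminus S)-b(L\setminus(S\cup T))\le b(T)=f(T).
\]
So $f$ is subadditive.

In $N$, the manager's marginal contribution is $H$, and each worker's is $u\ge1$. By \eqref{eq:d} and $B\ge\sqrt\mu$,
\begin{align*}
\OPT&\ge(d-y^2\mu)(H+V)=u+dV-y^2\mu(H+V)\\
&\ge u+(1-y^2)\sqrt{\mu V}-o(\sqrt\mu)\ge u+(1-o(1))B .
\end{align*}

It remains to show that $\OPT_{ND}(\beta)\le u$. We distinguish three cases by the induced set.
\begin{itemize}
\item \emph{The set is $N$.} The manager receives at least $1-d$, so each worker receives at least $(1-d)/\beta$. By \eqref{eq:d}, the utility is at most
\[
(d-(1-d)\mu)(H+V)\le u+dV-(1-d)\mu H=u.
\]
\item \emph{The set is $S\subseteq L$.} If $|S|\le1$, then $f(S)\le u$. Otherwise put $t=w|S|$. By Lemma~\ref{lem:curve}(d), the total payment is at least $t/\varphi'(t)$, so the utility is at most $1$ by \eqref{eq:even}.
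\item \emph{The set is $S+h$ with $S\subsetneq L$.} The manager's marginal contribution is $H+V-b(L\setminus S)-b(S)\le H$, so he receives at least $1-d$. Put $t=w|S|$ and $\Lambda=\varphi(25)$. By Lemma~\ref{lem:curve}(a,d), $\psi$ is $\Lambda$-Lipschitz on $[0,25]$. As $L\setminus S\ne\emptyset$, we have $f(S+h)\le H+\Lambda t$, and each worker in $S$ has marginal contribution at most $\Lambda w$. The workers thus receive at least $t/\Lambda$ in total. The utility is either negative or at most
\[
(d-t/\Lambda)(H+\Lambda t)\le u+t\,(d\Lambda-H/\Lambda)\le u,
\]
where the last step holds for large $m$ by \eqref{eq:d}.
\end{itemize}
Dividing the bound on $\OPT$ by $u=1+o(1)$ proves the lemma.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:comb}}\label{app:comb}

\begin{proof}[Proof of Lemma~\ref{lem:ubC}]
Assume $\OPT_{ND}(1)\le1$. We first show that every set $Y$ of actions owned by a team $T$ of $k\ge1$ agents satisfies
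\begin{equation}\label{eq:team}
G(f(Y))\le k\,c(Y).
\end{equation}
For $0\le x<1/k$, let $\Pi(x)$ be the maximum of $xf(Z)-c(Z)$ over all sets $Z$ of actions of $T$. Pay $x$ to each member of $T$ and nothing to the others. A deviation by a member of $T$ changes his utility by exactly the change in $xf-c$. Every maximizer $Z$ is therefore an equilibrium, and so $f(Z)\le1/(1-kx)$.

The function $\Pi$ is continuous and piecewise linear, with $\Pi(0)=0$. Away from its breakpoints, its slope is the reward of a maximizer. Integrating gives
\[
xf(Y)-c(Y)\le\Pi(x)\le-\frac1k\ln(1-kx).
\]
If $f(Y)>1$, the choice $kx=1-1/f(Y)$ proves \eqref{eq:team}. Otherwise its left side is zero.

Now let a contract $\alpha$ induce a profile $X$ with utility $U>0$. Let $h$ be a highest-paid agent, and put
\[
a=\alpha_h,\quad d=1-a,\quad s=\sum_{i\ne h}\alpha_i<d,\quad y_i=f(X_i),\quad V=f(X\setminus X_h).
\]
Agent $i$ could drop all his actions. Together with subadditivity, this gives $c(X_i)\le\alpha_iy_i$. By \eqref{eq:team} with $k=1$, we get $G(y_i)\le\alpha_iy_i$. If $y_i\ge1$, it follows that $(1-\alpha_i)y_i\le1+\ln y_i\le2\sqrt{y_i}$. So in every case
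\begin{equation}\label{eq:y}
y_i\le4/(1-\alpha_i)^2 .
\end{equation}

For $i\ne h$ we have $\alpha_i\le\frac12$. Hence $G(y_i)\le16\alpha_i$, and $y_i\le\varphi(6\sqrt{\alpha_i})\le e^{6\sqrt{\alpha_i}}$. If $\sqrt{\alpha_i}\le x\le1$, this gives $\sqrt{c(X_i)}\le xe^{3x}\le x(1+20x)$. For a nonempty set $T\subseteq N-h$ of such agents, \eqref{eq:team} yields
\[
v(T):=f\Big(\bigcup_{i\in T}X_i\Big)\le\varphi\big(\sqrt2\,(1+20x)|T|x\big).
\]
Lemma~\ref{lem:blocks} applies with $r=\sqrt2$ and $K=20$. With the Cauchy--Schwarz inequality, it gives
\[
V\le(\sqrt2\,\kappa+o(1))\sqrt{ms}+O(\log^2m).
\]

Suppose $d\ge m^{-1/5}$. Then $y_h\le4m^{2/5}$ by \eqref{eq:y}. Since $(1-s)\sqrt s\le\frac2{3\sqrt3}$,
\[
U\le(1-s)(y_h+V)\le(\sqrt2\,C+o(1))\sqrt m .
\]

Suppose $d<m^{-1/5}$, so that $V=O(m^{2/5})$. As in \cite{EFMS26}, offer $h$ alone the share $a+d/2$, and let $Y$ be his best response when nobody else works. This contract is $1$-ND, so $\frac d2f(Y)\le1$. The optimality of $Y$ and the equilibrium condition at $X$ give, respectively,
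\begin{align*}
(a+d/2)f(Y)-c(Y)&\ge(a+d/2)y_h-c(X_h),\\
a(y_h+V)-c(X_h)&\ge af(Y)-c(Y).
\end{align*}
The second line also uses subadditivity on the left and monotonicity on the right. Adding the two lines gives $\frac d2y_h\le\frac d2f(Y)+aV\le1+V$. Therefore $U\le d(y_h+V)\le2+3V=o(\sqrt m)$.

In both cases $U\le(\sqrt2\,C+o(1))\sqrt n$, as required.
\end{proof}

\end{document}
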